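\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\def\tC{\mathcal{C}}
\def\tD{\mathcal{D}}
\def\tH{\mathcal{H}}
\def\tN{\mathcal{N}}
\def\tZ{\mathcal{Z}}
\def\caliP{\mathscr{P}_{\textup{sgn}}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\MAE}{MAE}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Along the Margins: A Short Proof for\\
Nonparametric Tensor Completion via Sign Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

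\begin{abstract}
We revisit the problem of recovering a sign representable tensor from a noisy sample of its entries. Lee and Wang proposed to average a series of weighted low-rank classifiers, and they analyzed this estimate through localized empirical process theory. We give a short, elementary proof of their main error bound, for the same estimate and with no added logarithmic factor. The proof is one chaining argument that approximates the misclassified entries on widening bands around the target level. The only results we quote are Hoeffding's inequality and Warren's count of polynomial sign patterns. The argument also removes the term of the bound that grows with the number of levels, and it gives a cube-root rate without any smoothness assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many structured tensors have high rank, although each of their level sets is the sign pattern of a low-rank tensor. \citet{lw} call such tensors sign representable, and they estimate them in the model
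\[
\mathcal{Y}=\Theta+\mathcal{E},
\]
where $\Theta\in\mathbb{R}^{d_1\times\cdots\times d_K}$ is the signal, $\mathcal{E}$ is noise, and $n$ randomly chosen entries are observed. Their estimate $\hat\Theta$ averages $2H+1$ classifiers of rank at most $r$. Their main result \citep[Theorem~3]{lw} states that, for a signal with smoothness index $\alpha$,
\begin{equation}\label{eq:target}
\MAE(\hat\Theta,\Theta)\leq C\left[\left(\frac{d_{\max}r}{n}\right)^{\alpha/(\alpha+2)}+\frac1H+\frac{Hd_{\max}r}{n}\right],
\end{equation}
with a failure probability that decays faster than every power of the dimension. Here $\MAE$ is the mean absolute error, $d_{\max}=\max_kd_k$, and $C$ depends on $K$ and on the constants in the smoothness assumption. We address two questions about this bound.
\begin{itemize}[leftmargin=*]
\item Q1 [Direct proof]. Can \eqref{eq:target} be proved without localization theory and without losing a logarithm?
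\item Q2 [Role of resolution and smoothness]. Does the error have to grow with $H$, and what remains true when the signal is not smooth?
\end{itemize}

\subsection{Inadequacies of existing arguments}
The original proof works with the excess classification risk. It relates that risk to the sign error, derives a variance-to-mean inequality, bounds a bracketing entropy, and solves an entropy integral inequality for the rate. The central probabilistic step is then referred to the local iteration of \citet[Theorem~3]{wsl}, in the tradition of \citet{sw}.

Two steps of that proof need repair. First, the brackets are built for real-valued tensors in the Frobenius unit ball, whereas the loss depends on their signs. Rescaling brings tensors with arbitrary sign patterns arbitrarily close, so these brackets do not control the loss. Second, a factor $\log(K/L)$, with $L$ tending to zero, is replaced by $\log K$ in the entropy integral \citep[proof of Lemma~2]{lw}.

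The natural repair is to count sign patterns, as \citet{saj} did for matrices, and to invoke the margin theory of \citet{mn}. That route relies on Talagrand's inequality and peeling, and it costs a logarithm. \citet{hwx} recently obtained logarithm-free classification rates under a margin condition, but with a new multistage learner. Their theorem does not cover the empirical risk minimizers that define $\hat\Theta$.

\subsection{Our contributions}
We prove~\eqref{eq:target} by bounding the number of misclassified entries directly. The key step, Lemma~\ref{lem:chain}, consists of one union bound and one telescoping sum. The proof needs no population risk, variance-to-mean inequality, bracketing, peeling, or entropy integral. It also answers Q2: the last term of~\eqref{eq:target} can be replaced by $(d_{\max}r/n)^{1/2}$ for every $H$, and the rate $(d_{\max}r/n)^{1/3}+1/H$ holds for every sign representable signal.

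Several ingredients come from earlier work. The estimate and the reduction to individual levels are due to \citet{lw}; see also \citet{llzw}. \citet{polonik} stacked estimated level sets in density estimation, with cube-root rates up to logarithms. Chaining over classes of sets goes back to \citet{dudley}, and the counting facts in Lemma~\ref{lem:count} are classical. Letting a negative drift absorb the noise is the idea behind offset processes \citep{lrs,zh}, and \citet{gk} save logarithms by restricting attention to a small region. The closest idea to ours is that of \citet{hwx}, whose learner treats regions of dyadically increasing noise separately so that their costs are summable. Here the dyadic bands appear only in the analysis, and they are indexed by the steps of the chain itself. This coupling is what makes the proof short.

\subsection{Notation}
Write $[n]=\{1,\ldots,n\}$. We set $\sign(y)=1$ for $y\geq0$ and $\sign(y)=-1$ for $y<0$, and functions act on tensors entrywise. Rank means CP rank, the least number of outer products of vectors that sum to the tensor. For $m\in\mathbb{R}^n$ and $A\subset[n]$, let $m(A)=\sum_{i\in A}m_i$. The symbol $\triangle$ denotes symmetric difference, and $a\lesssim b$ means $a\leq Cb$ for an absolute constant $C$.

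\section{Model and proof overview}\label{sec:overview}
Let $\Pi$ be any distribution on $[d_1]\times\cdots\times[d_K]$, and let $\Theta$ have entries in $[-1,1]$. We observe i.i.d.\ pairs $(\omega_i,Y_i)$, $i\in[n]$, with
\begin{equation}\label{eq:model}
\omega_i\sim\Pi,\qquad |Y_i|\leq1,\qquad \mathbb{E}(Y_i\mid\omega_i)=\Theta(\omega_i).
\end{equation}
The noise distribution may vary from entry to entry. We assume throughout that $\Theta\in\caliP(r)$, which means that for each $\pi\in[-1,1]$ some tensor of rank at most $r$ has the sign pattern $\sign(\Theta-\pi)$.

For an integer $H\geq1$, let $\tH=\{-1,\ldots,-1/H,0,1/H,\ldots,1\}$, and let $\avg_\pi$ denote the average over $\pi\in\tH$. The estimate of \citet{lw} is
\begin{equation}\label{eq:est}
\hat\Theta=\avg_\pi\,\sign\hat\tZ_\pi,\qquad
\hat\tZ_\pi\in\argmin_{\rank\tZ\leq r}\ \sum_{i=1}^n|Y_i-\pi|\,\big|\sign\tZ(\omega_i)-\sign(Y_i-\pi)\big|,
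\end{equation}
with ties broken by any measurable rule. Its error is $\MAE(\hat\Theta,\Theta)=\mathbb{E}_{\omega\sim\Pi}|\hat\Theta(\omega)-\Theta(\omega)|$. We express our bounds through
\begin{equation}\label{eq:t}
V=4r(d_1+\cdots+d_K)\log(8eK),\qquad t=\frac Vn\leq 4K\log(8eK)\,\frac{d_{\max}r}{n}.
\end{equation}
We assume $t\leq1$, since otherwise our final bounds follow from $\MAE(\hat\Theta,\Theta)\leq2$.

\begin{rmk}[Repeated indices]
In~\eqref{eq:model}, an index drawn twice receives fresh noise. This is the convention in the proofs of \citet{lw}, which treat the $n$ observations as independent. It is needed for general $\Pi$: if $\Pi$ is a point mass and a single noisy value is reused, the error does not decay with $n$.
\end{rmk}

We now describe the idea. The error of $\hat\Theta$ is governed by the misclassified sets
\[
D_\pi=\{\omega\colon\sign\hat\tZ_\pi(\omega)\neq\sign(\Theta(\omega)-\pi)\}.
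\]
Call $|\Theta(\omega)-\pi|$ the margin of an entry. A minimizer in~\eqref{eq:est} can err on a set $A$ of observations only if the total noise on $A$ is at least the total margin on $A$. Ordinary chaining bounds that noise with nets on the whole sample, and it pays a factor $\log(n/|A|)$ for locating $A$. However, a set with small total margin has few points of large margin. At step $j$ of the chain we therefore approximate $A$ only within the band of margins below $2^j\tau$, for a suitable width $\tau$. The logarithm of the size of the $j$-th net is then of order $Vj$, whatever the value of $n$.

\section{Statistical properties of disagreement sets}\label{sec:sets}
This section states the two lemmas behind our analysis. All proofs are given in Section~\ref{sec:proofs}.

\subsection{Complexity of disagreement sets}
Let $\tD$ be the family of all sets $\{\omega\colon\sign\tZ(\omega)\neq\sign\tZ'(\omega)\}$, where $\tZ$ and $\tZ'$ have rank at most $r$. Given indices $\omega_1,\ldots,\omega_q$, possibly with repetitions, the \emph{trace} of $D\in\tD$ is $\{i\in[q]\colon\omega_i\in D\}$. Let $\Pi_n$ be the empirical distribution of the sampled indices.

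\begin{lem}[Counting, covering and sampling]\label{lem:count}
Let $v\geq V$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item On any $q\geq v$ indices there are at most $(eq/v)^v$ traces.
\item Fix $\omega_1,\ldots,\omega_n$, a set $G\subset[n]$, and $\varepsilon\in(0,1]$. There is a family $\tC$ of at most $(3e/\varepsilon)^{2v}$ subsets of $G$ such that every trace $A$ satisfies $|(A\cap G)\triangle S|\leq\varepsilon|G|$ for some $S\in\tC$.
\item Suppose $v\leq n$, and put $u=3(v/n)\log(2e^2n/v)$. With probability at least $1-2e^{-v}$,
\[
\Pi(D)\leq2\Pi_n(D)+u\quad\text{and}\quad\Pi_n(D)\leq2\Pi(D)+u\qquad\text{for all }D\in\tD.
\]
\end{enumerate}
\end{lem}
Part (a) is the tensor form of the count in \citet{saj}. Part (b) is the covering bound of \citet{dudley}. Part (c) is the symmetrization of \citet{vc} in shifted form; compare \citet{zh}. We include the short proofs for completeness.

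\subsection{Chaining along the margins}
The next lemma shows that noise can outweigh the margin only on a small set.

\begin{lem}[Noise versus margin]\label{lem:chain}
Fix indices $\omega_1,\ldots,\omega_n$ and numbers $m_1,\ldots,m_n\geq0$. Suppose that, for some $\tau,M>0$ and $\beta\geq1$, the bands $G_j=\{i\colon m_i<2^j\tau\}$ satisfy
\[
|G_j|\leq2^{\beta j}M\qquad\text{for all integers }j\geq0.
\]
Let $\xi_1,\ldots,\xi_n$ be independent and centered, each with values in an interval of length $2$. Then, for each $v\geq V$, with probability at least $1-e^{-v}$, every trace $A$ with $m(A)\leq\xi(A)$ satisfies
\[
|A|\lesssim M+\beta v/\tau^2.
\]
\end{lem}
The first term accounts for the observations within $\tau$ of the level. The second is the number of observations needed to detect a shift of size $\tau$ in a model of complexity $\beta v$.

\section{Nonparametric tensor completion via sign series}\label{sec:main}
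We first apply the two lemmas at a single level, and then average over the levels.

\begin{thm}[Sign tensor estimation]\label{thm:sign}
Let $\pi\in[-1,1]$, $\tau,\mu>0$ and $\beta\geq1$ satisfy
\begin{equation}\label{eq:growth}
\Pi(|\Theta-\pi|\leq s)\leq\mu\,(s/\tau)^\beta\qquad\text{for all }s\geq\tau.
\end{equation}
Then, for each $x\geq1$, with probability at least $1-3e^{-xV}$,
\[
\Pi(D_\pi)\lesssim x\left[\mu+\frac{\beta t}{\tau^2}+t\log\frac et\right].
\]
\end{thm}

Smoothness enters only through the choice of $\tau$ and $\mu$. We use the following margin condition, of the type introduced by \citet{mt}.

\begin{assumption}[$\alpha$-smoothness]\label{ass}
There are $\alpha\in(0,\infty]$, $c>0$, and a nonempty finite set $\tN\subset[-1,1]$ such that, for all but finitely many $\pi\in[-1,1]$,
\begin{equation}\label{eq:smooth}
\Pi(|\Theta-\pi|\leq s)\leq cs^\alpha\qquad\text{whenever }\sqrt t\leq s<\rho(\pi):=\min_{a\in\tN}|\pi-a|.
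\end{equation}
For $\alpha=\infty$ we read $cs^\alpha$ as $0$ and $\alpha/(\alpha+2)$ as $1$.
\end{assumption}

The inequality~\eqref{eq:smooth} then holds at every level $\pi$: apply it at nonexceptional levels $\pi'\to\pi$ with radius $s+|\pi-\pi'|$.

The $\alpha$-global smoothness of \citet{lw} implies Assumption~\ref{ass}. They require~\eqref{eq:smooth} down to $s=0$, with $\tN$ the set of all mass points of $\Theta$ and $|\tN|$ bounded. On a finite index set, that requirement allows $\Theta$ only boundedly many values on the support of $\Pi$. Assumption~\ref{ass} imposes no such restriction, so it also covers signals with a growing number of distinct values.

\begin{thm}[Tensor estimation error]\label{thm:main}
Let $\Theta\in\caliP(r)$, and let $\hat\Theta$ be the estimate~\eqref{eq:est} with any $H\geq1$. Each of the following holds with probability at least $1-e^{-V}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
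\item Under Assumption~\ref{ass},
\[
\MAE(\hat\Theta,\Theta)\lesssim(1+c)\left[t^{\alpha/(\alpha+2)}+|\tN|\left(\sqrt t+\frac1H\right)\right].
\]
\item Without any smoothness assumption,
\[
\MAE(\hat\Theta,\Theta)\lesssim t^{1/3}+\frac1H.
\]
\end{enumerate}
\end{thm}

Part (a) contains the main theorem of \citet{lw}. Indeed, $2\sqrt t\leq1/H+Ht$, so~\eqref{eq:t} gives~\eqref{eq:target}, and the failure probability is at most $e^{-d_{\max}r}$. Part (b) shows that $\hat\Theta$ is consistent whenever $n/(d_{\max}r)\to\infty$ and $H\to\infty$ with $K$ fixed.

\begin{rmk}[Optimized rate]
Taking $H$ of order $t^{-1/2}$ or larger in part (a) gives the rate $t^{\min\{\alpha/(\alpha+2),\,1/2\}}$. The corresponding display in \citet{lw} prints a maximum of the two exponents, although substitution in~\eqref{eq:target} gives the minimum. The maximum cannot be intended. For $\Theta=0$ we have $\alpha=\infty$, yet every entry of $\hat\Theta$ is an odd multiple of $1/(2H+1)$, which is of order $\sqrt t$ for their choice of $H$.
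\end{rmk}

Both theorems also hold when each entry is observed exactly once, with independent noise, and $\Pi$ is uniform. In that case $\Pi_n=\Pi$, so the inequalities of Lemma~\ref{lem:count}(c) are trivial, and the rest of the proof conditions on the indices. We illustrate this case with $d_1=\cdots=d_K=d$, fixed $K$, and $H\geq t^{-1/2}$.

\begin{example}[Tensor block models]
Suppose $\Theta$ has a bounded number of blocks. Assumption~\ref{ass} holds with $\alpha=\infty$ and $\tN$ the set of block means. Part (a) gives the rate $d^{-(K-1)/2}$.
\end{example}

\begin{example}[Generalized linear and single index models]
Suppose $\Theta=f(\tZ)$, where $\tZ$ has bounded rank and $f$ is an unknown increasing function. Part (b) gives the rate $d^{-(K-1)/3}$, with no condition on the distribution of the entries of $\Theta$.
\end{example}

\section{Additional results and proofs}
Section~\ref{sec:level} compares Theorem~\ref{thm:sign} with the intermediate result of \citet{lw}. Section~\ref{sec:proofs} contains the complete proof of Theorem~\ref{thm:main} and does not use Section~\ref{sec:level}.

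\subsection{Sign estimation at a fixed level}\label{sec:level}
The original proof passes through the bound $t^{\alpha/(\alpha+2)}+t/\rho^2$ for the sign error, where $\rho=\rho(\pi)$ \citep[Theorem~2]{lw}. We neither use nor claim that bound in full generality. For $\alpha<\infty$ and $\rho$ bounded away from zero, it follows from Theorem~\ref{thm:sign} with $\tau=t^{1/(\alpha+2)}$, $\beta=\max(\alpha,1)$ and $\mu=c\tau^\alpha+(\tau/\rho)^\beta$. For $\alpha=\infty$ and $\rho>\sqrt t$, the choice $\tau=\rho/e$, $\beta=\log(e/t)$ and $\mu=e^{-\beta}$ gives the rate $t\log(e/t)/\rho^2$. This last logarithm cannot be removed for arbitrary minimizers.

\begin{example}[A necessary logarithm at one level]
Take $d\times d$ matrices, $r=3$, uniform $\Pi$, $n=\lfloor d^{3/2}\rfloor$, $\Theta=0$, no noise, and any $\pi\in[1/2,1]$. In each row, form $\lfloor d/w\rfloor$ disjoint blocks of $w=\lfloor\frac14\sqrt d\log d\rfloor$ consecutive entries. A block is unobserved with probability $(1-w/d^2)^n=(1+o(1))d^{-1/4}$, so the expected number of unobserved blocks in a row diverges. These events are pairwise negatively correlated. By the inequalities of Chebyshev and Markov, with probability tending to one, at least half of the rows $i$ contain an unobserved block $[a_i,b_i]$.

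Set $\tZ(i,j)=(j-a_i)(b_i-j)$ in those rows and $\tZ(i,j)=-1$ in the others. Each row is a polynomial of degree at most two in $j$, so $\rank\tZ\leq3$. This matrix has zero loss in~\eqref{eq:est}, but it misclassifies a fraction at least $w/(2d)$ of the entries, which is of order $t\log(1/t)$.
\end{example}

\subsection{Proofs}\label{sec:proofs}
We quote two classical results.
\begin{itemize}[leftmargin=*]
\item \citet{warren}. For $q\geq p$, any $q$ real polynomials of degree at most $K$ in $p$ variables have at most $(4eKq/p)^p$ distinct sign vectors at points where none of them vanishes.
\item \citet{hoeffding}. A sum of $k$ independent centered variables, each with values in an interval of length $2$, exceeds $\sqrt{2ky}$ with probability at most $e^{-y}$, for every $y>0$.
\end{itemize}

\subsubsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
(a) Each entry of a tensor of rank at most $r$ is a polynomial of degree $K$ in the $p=r\sum_kd_k$ coordinates of its factors. Choose one tensor for each sign pattern on the $q$ indices. Adding a small positive constant to all the polynomials preserves the signs of these tensors and removes their zeros. Warren's bound therefore applies, and pairs of patterns give at most $(4eKq/p)^{2p}$ traces. Put $a=v/(2p)\geq2\log(8eK)$. Since $\log a\leq a/2$, we have $8eKa\leq e^a$, and
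\[
(4eKq/p)^{2p}=(8eKa\cdot q/v)^{2p}\leq e^v(q/v)^{2p}\leq(eq/v)^v.
\]

(b) Let $\tC$ be a maximal family of sets $A\cap G$, with $A$ a trace, any two of which differ in more than $\varepsilon|G|$ points. Maximality gives the approximation property. Write $|\tC|=e^\ell$, and assume $\ell\geq v$, since otherwise we are done. Draw $q=\lceil2\ell/\varepsilon\rceil\leq3\ell/\varepsilon$ independent uniform points of $G$. Two given members of $\tC$ agree on all of them with probability at most $e^{-\varepsilon q}\leq e^{-2\ell}$. There are fewer than $e^{2\ell}$ pairs, so some draw separates all members. By (a),
\[
\ell\leq v\log\frac{3e\ell}{\varepsilon v}\leq v\log\frac{3e}{\varepsilon}+\frac\ell2,
\]
which is the claimed bound.

(c) Let $\Pi_n'$ be the empirical distribution of an independent sample $\omega_1',\ldots,\omega_n'$, and put
\[
F=\max_{D\in\tD}\exp\left\{\frac n3\big[\Pi_n'(D)-2\Pi_n(D)\big]\right\}.
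\]
Swapping each pair $(\omega_i,\omega_i')$ by an independent fair coin preserves the law of $F$. Given the $2n$ indices and a set $D$, the exponential is a product of $n$ independent factors. Each has mean $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. Summing over the traces on the $2n$ indices gives $\mathbb{E}F\leq(2en/v)^v$. By Jensen's inequality, this bound persists when either $\Pi_n'$ or $\Pi_n$ is replaced by $\Pi$. By Markov's inequality, each of the two claims fails with probability at most $(2en/v)^ve^{-nu/3}=e^{-v}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
Let $\tC_j$ be the family from Lemma~\ref{lem:count}(b) for $G=G_j$ and $\varepsilon=2^{-(\beta+1)j}$. For $j=0$ we may take $\tC_0=\{\emptyset\}$. Then $\log|\tC_j|\leq7\beta vj$ for all $j\geq0$. Apply Hoeffding's inequality with $y=16\beta vj$ to each of the at most $e^{14\beta vj}$ pairs in $\tC_j\times\tC_{j-1}$. Outside an event of probability at most $\sum_{j\geq1}e^{-2\beta vj}\leq e^{-v}$,
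\begin{equation}\label{eq:links}
\xi(S)-\xi(S')\leq\sqrt{32\beta vj\,|S\triangle S'|}\qquad\text{for all }j\geq1,\ S\in\tC_j,\ S'\in\tC_{j-1}.
\end{equation}

Assume~\eqref{eq:links}. Let $A$ be a trace with $m(A)\leq\xi(A)$, and put $B=M+m(A)/\tau$. Let $A_j\in\tC_j$ approximate $A\cap G_j$. Every point outside $G_j$ has $m_i\geq2^j\tau$, so
\[
|A\triangle A_j|\leq2^{-(\beta+1)j}|G_j|+|A\setminus G_j|\leq\frac{M}{2^j}+\frac{m(A)}{2^j\tau}=\frac B{2^j}.
\]
In particular, $|A|\leq B$ because $A_0=\emptyset$. Moreover, $A_j=A$ for large $j$, and $|A_j\triangle A_{j-1}|\leq3B/2^j$. Telescoping and using~\eqref{eq:links}, we obtain
\[
\tau(B-M)=m(A)\leq\xi(A)=\sum_{j\geq1}\big[\xi(A_j)-\xi(A_{j-1})\big]\leq\kappa\sqrt{\beta vB},
\]
where $\kappa=\sum_{j\geq1}\sqrt{96j2^{-j}}<\infty$. Hence $B\leq M+B/2+\kappa^2\beta v/(2\tau^2)$, and so $|A|\leq B\leq2M+\kappa^2\beta v/\tau^2$.
\end{proof}

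\subsubsection{Proof of Theorem~\ref{thm:sign}}
\begin{proof}
Put $v=xV$. If $v>n$, then $xt>1$ and the claim is trivial. Otherwise, condition on indices for which the inequalities of Lemma~\ref{lem:count}(c) hold, and note that $u\leq9xt\log(e/t)$. Define
\[
\sigma_i=\sign(\Theta(\omega_i)-\pi),\qquad m_i=|\Theta(\omega_i)-\pi|,\qquad\xi_i=\sigma_i(\Theta(\omega_i)-Y_i).
\]
Given the indices, the $\xi_i$ are independent and centered, and each lies in an interval of length $2$.

Since $\Theta\in\caliP(r)$, the set $D_\pi$ belongs to $\tD$; let $A$ be its trace. For $z=\pm1$ we have $|y|\,|z-\sign y|=|y|-zy$. Thus $\hat\tZ_\pi$ maximizes $\sum_i(Y_i-\pi)\sign\tZ(\omega_i)$ over tensors of rank at most $r$. Comparison with the feasible pattern $\sigma$ gives
\[
0\geq\sum_{i\in A}\sigma_i(Y_i-\pi)=m(A)-\xi(A).
\]

Each band $\{\pi-s\leq\Theta<\pi+s\}$ also belongs to $\tD$. Indeed, it is the disagreement set of the sign tensors at levels $\pi-s$ and $\pi+s$, and a level outside $[-1,1]$ has a constant sign tensor. Lemma~\ref{lem:count}(c) and~\eqref{eq:growth} therefore give $|G_j|\leq n(2\mu2^{\beta j}+u)$, so Lemma~\ref{lem:chain} applies with $M=n(2\mu+u)$. With total failure probability at most $3e^{-v}$,
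\[
\Pi(D_\pi)\leq\frac{2|A|}n+u\lesssim\mu+u+\frac{\beta xt}{\tau^2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Averaging over levels.} For $\theta\in[-1,1]$, the average $\avg_\pi\sign(\theta-\pi)=(2\lfloor H\theta\rfloor+1)/(2H+1)$ is within $1/H$ of $\theta$. Hence $\MAE(\hat\Theta,\Theta)\leq1/H+2\avg_\pi\Pi(D_\pi)$. Suppose that deterministic numbers $b_\pi>0$ satisfy
\begin{equation}\label{eq:tail}
\mathbb{P}\{\Pi(D_\pi)>xb_\pi\}\leq3e^{-xV}\qquad\text{for all }x\geq1.
\end{equation}
Integrating in $x$ and using $V\geq3$ gives $\mathbb{E}(\Pi(D_\pi)-b_\pi)_+\leq e^{-V}b_\pi$. By Markov's inequality, with probability at least $1-e^{-V}$ we have $\avg_\pi(\Pi(D_\pi)-b_\pi)_+\leq\avg_\pi b_\pi$, and then
\begin{equation}\label{eq:avg}
\MAE(\hat\Theta,\Theta)\leq\frac1H+4\avg_\pi b_\pi.
\end{equation}
To evaluate such averages, let $g\colon\mathbb{R}\to[0,1]$ be even and nonincreasing on $[0,\infty)$. Comparing the sum with an integral on each side of a point $a$ gives
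\begin{equation}\label{eq:grid}
\avg_\pi g(\pi-a)\leq\frac1H+\int_0^\infty g(y)\,dy\qquad\text{for all }a\in\mathbb{R}.
\end{equation}

\emph{Part (a).} We may assume $\alpha\leq2$. Indeed, \eqref{eq:smooth} with $\alpha>2$ implies~\eqref{eq:smooth} with exponent $2$ and constant $\max(c,1)$, and the claimed bound already contains $\sqrt t$. Let $g(y)=\min\{1,(t/y^2)^{2/3}\}$, whose integral over $[0,\infty)$ is $4\sqrt t$. We claim that~\eqref{eq:tail} holds with
\[
b_\pi=C(1+c)\big[t^{\alpha/(\alpha+2)}+g(\rho)\big],\qquad\rho=\rho(\pi),
\]
for an absolute constant $C\geq1$. This is trivial if $\rho\leq\sqrt t$. Otherwise set $\tau=\min\{t^{1/(\alpha+2)},(t\rho^4)^{1/6}\}\geq\sqrt t$, so that both $\tau^\alpha$ and $(\tau/\rho)^4$ are at most $t/\tau^2$. For $s\geq\tau$, use~\eqref{eq:smooth} when $s<\rho$ and the bound $1$ when $s\geq\rho$:
\[
\Pi(|\Theta-\pi|\leq s)\leq cs^\alpha+(s/\rho)^4\leq(1+c)\frac t{\tau^2}\,(s/\tau)^4.
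\]
The claim now follows from Theorem~\ref{thm:sign} with $\beta=4$, because $t/\tau^2=\max\{t^{\alpha/(\alpha+2)},g(\rho)\}$ and $t\log(e/t)\lesssim\sqrt t\leq t^{\alpha/(\alpha+2)}$. Finally, $g(\rho(\pi))\leq\sum_{a\in\tN}g(\pi-a)$, so~\eqref{eq:avg} and~\eqref{eq:grid} give (a).

\emph{Part (b).} Let $\tau=t^{1/3}$, $g(y)=\min\{1,(\tau/y)^2\}$, and $\mu_\pi=\mathbb{E}_{\omega\sim\Pi}\,g(\pi-\Theta(\omega))$. By Markov's inequality, \eqref{eq:growth} holds with $\mu=\mu_\pi$ and $\beta=2$. Theorem~\ref{thm:sign} then gives~\eqref{eq:tail} with $b_\pi=C(\mu_\pi+t^{1/3})$. By~\eqref{eq:grid} we have $\avg_\pi\mu_\pi\leq1/H+2\tau$, and~\eqref{eq:avg} gives (b).
\end{proof}

\section{Conclusion}
We have derived the error bound for sign series tensor completion from a count of sign patterns and a single chain along the margins. The resulting guarantee does not deteriorate as the resolution grows, and smoothness is needed only for rates faster than the cube root. Like the original theorem, our result concerns exact minimizers of the weighted classification loss. It does not address the surrogate losses and alternating updates used in computation.

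\end{document}
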